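\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Ell}{\mathcal E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\eRad}{\widehat{\mathfrak R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{When does a Gaussian process have its paths\\ in a learnable class of functions?}
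\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinwart derived a nuclearity condition that a Gaussian process must satisfy if its paths lie in a reproducing kernel Hilbert space (RKHS). We obtain the same condition with the RKHS replaced by an arbitrary set of functions whose Rademacher complexity is of order $n^{-1/2}$. If this rate holds uniformly over the design, then the paths do lie in an RKHS. On Polish index sets we show that the absence of such an RKHS is always witnessed by a single measure. Our main result covers all other rates: for every Gaussian process and every sample size $n$, a uniform neighborhood of an RKHS ball has, up to a factor $O(\log n)$, the least complexity among all sets that contain half of the paths. For processes of Sobolev type we determine the exact order of this least complexity.
\end{abstract}

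\textbf{Mathematical Subject Classification (2020).} Primary 60G15, 60G17; Secondary 46E22, 68Q32.

\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a complete probability space $(\Omega,\mathcal A,\P)$, and let $H_X$ be the reproducing kernel Hilbert space (RKHS) of its covariance function $k_X$. A common way to express the regularity of $X$ is to name a small set of functions that contains the paths $Y_\bullet$ of a version $Y$ of $X$. By work of Driscoll \cite{Dri} and Luki\'c and Beder \cite{LB}, a prescribed RKHS $H$ is such a set exactly when $H_X\subset H$ with a Hilbert--Schmidt inclusion. Karvonen and S{\o}rensen \cite{KS} recently extended this criterion to a prescribed separable Banach space of functions, where the inclusion has to be $\gamma$-radonifying.

These criteria examine one space at a time. Steinwart \cite[Theorem 3.2]{Ste} found the following obstruction, which applies to many RKHSs at once. Here $I_{X,\nu}:H_X\to L_2(\nu)$ maps a function to its equivalence class.

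\begin{theorem}[Steinwart]\label{thm:source}
Let $(T,\mathcal B,\nu)$ be a measure space such that all functions in $H_X$ are measurable. Let $H$ be an RKHS on $T$ and $b\in\mathcal L_2(\nu)$ be a non-negative function with $|h(t)|\le b(t)\|h\|_H$ for all $h\in H$ and $t\in T$. If $\P(Y_\bullet\in H)>0$ for a version $Y$ of $X$, then $I_{X,\nu}$ is nuclear.
\end{theorem}

It is deduced in \cite{Ste} that no RKHS contains the paths of the Wiener process, or those of a Mat\'ern process on a cube in $\R^d$ of order at most $d/2$. The proof of Theorem \ref{thm:source} factors $I_{X,\nu}$ through $H$ into two Hilbert--Schmidt operators, so it depends on $H$ being a Hilbert space.

In statistics, the relevant property of an RKHS ball is often that its Rademacher complexity on $n$ points is of order $n^{-1/2}$. Many nonlinear classes share this property, for example bounded Donsker classes and neural networks with bounded weights. In general, classes of small complexity need not have good kernel representations, see \cite{BES}. One may therefore hope to capture rough Gaussian paths by a nonlinear class, either at the rate $n^{-1/2}$, or at least at a much better rate than kernels allow.

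The purpose of this paper is to show that neither is possible. We strengthen Theorem \ref{thm:source} in three steps.
\begin{enumerate}
\item Its conclusion holds with $H$ replaced by \emph{any set of functions} whose Rademacher complexity under $\nu$ is of order $n^{-1/2}$, see Theorem \ref{thm:nuclear}.
\item On Polish index sets, the resulting test is complete in a strong sense. If no RKHS contains the paths, then there is \emph{one} measure $\nu$ such that nuclearity fails for every probability measure $\nu'\ll\nu$, see Theorem \ref{thm:witness}.
\item A class of arbitrary complexity that contains the paths with positive probability forces the process to be uniformly close to an RKHS-valued one. The loss is a factor $O(\log n)$ for all processes and index sets, and a constant factor at the rate $n^{-1/2}$. This is our main result, Theorem \ref{thm:main}.
\end{enumerate}
The third step cannot be read off from eigenvalues. Example \ref{ex:eigen} gives processes whose eigenvalues decay, under every measure, at least as fast as those of the Wiener process, and whose paths require arbitrarily slow rates.

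The core of the proof is a dimension-free lower bound for the largest correlation between a sum of independent random vectors and a Gaussian vector, see Proposition \ref{prop:key}. Its starting point is due to Hua, Song, and Tudose \cite{HST}. In their solution of Talagrand's convexity problem they constructed couplings with log-concave conditional laws and applied Caffarelli's contraction theorem \cite{Caf} to them. We compose these contractions to a Markov chain and analyze the chain on dyadic time scales. The duality arguments that produce an RKHS follow the classical pattern of Pietsch's factorization theorem, see \cite{DJT}. Further sources are named where they are used.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:results} states the general theorems. Processes of Sobolev type are treated in Section \ref{sec:sobolev} and examples in Section \ref{sec:examples}. The proofs are collected in Section \ref{sec:proofs}.

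\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a centered Gaussian process on a non-empty set $T$, and $\G_X$ is the closed linear span of the $X_t$ in $L_2(\P)$. Sending $g\in\G_X$ to the function $t\mapsto\E(gX_t)$ is an isometry onto $H_X$. We write $B_E$ for the closed unit ball of $E$ and $|\cdot|$ for the Euclidean norm. Symmetric matrices and operators are ordered as quadratic forms. The nuclear norm of an operator is the sum of its singular numbers. The relation $a_n\sim b_n$ means that $a_n/b_n$ stays between two positive constants.

The following notion of containing the paths depends only on the law of $X$ and needs no measurability.

\begin{definition}\label{def:carry}
Let $p\in(0,1]$. A set $\F$ of functions $T\to\R$ carries $X$ at level $p$ if, for every finite $S\subset T$, the vector $(X_t)_{t\in S}$ lies in the closure of $\{f_{|S}:f\in\F\}$ with probability at least $p$. We say that $\F$ carries $X$ if it does so at some level $p>0$.
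\end{definition}

If $\{Y_\bullet\in\F\}$ has outer probability $p>0$ for some version $Y$, then $\F$ carries $X$ at level $p$. Hence, if a countable union of sets contains the paths of $Y$ with positive outer probability, then one of these sets carries $X$.

Let $\e_1,\e_2,\dots$ be independent uniform signs. The Rademacher complexity of $\F$ on the points $t_1,\dots,t_n\in T$, which need not be distinct, is
\[
\eRad(\F;t_1,\dots,t_n):=\E\sup_{f\in\F}\Bigl|\frac1n\sum_{i=1}^n\e_if(t_i)\Bigr| .
\]
Its supremum over all points is denoted by $\Rad_n(\F)$. Averaging over subsamples shows that $\Rad_n(\F)$ is non-increasing in $n$. For a probability measure $\nu$ on $T$, we write $\Rad_n(\F,\nu)$ for the outer integral of $\eRad(\F;\cdot)$ with respect to $\nu^n$. Every uniformly bounded $\nu$-Donsker class satisfies $\Rad_n(\F,\nu)=O(n^{-1/2})$, see \cite[Section 2.3]{VW}. If in the definition of $\Rad_n(\F)$ each $t_i$ may depend on $\e_1,\dots,\e_{i-1}$, we obtain the sequential complexity $\Rad_n^{\rm seq}(\F)$ of online learning \cite{RST}.

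We call an RKHS $H$ \emph{normalized} if its kernel satisfies $k(t,t)\le1$ for all $t\in T$. The vectors $\e_ik(\cdot,t_i)$ are orthogonal in mean, also in the sequential case. For normalized $H$ and $a,b\ge0$ this gives
\begin{equation}\label{eq:ball}
\Rad_n(\F)\le\Rad_n^{\rm seq}(\F)\le a+\frac b{\sqrt n}\qquad\text{for }\F=aB_{\ell_\infty(T)}+bB_H .
\end{equation}

\begin{definition}
A kernel approximant of $X$ is a pair $(H,\xi)$, where $H$ is a separable normalized RKHS on $T$ and $\xi$ is a random element of $H$ with $\xi(t)\in\G_X$ for all $t\in T$. Its error and its size are
\[
e(\xi):=\sup_{S\subset T\text{ finite}}\E\max_{t\in S}|X_t-\xi(t)|\qquad\text{and}\qquad\sigma(\xi):=\bigl(\E\|\xi\|_H^2\bigr)^{1/2}.
\]
\end{definition}

Thus $\xi$ depends linearly on $X$, and $e(\xi)=0$ means that $\xi$ is a version of $X$ with paths in $H$.

\section{General Results}\label{sec:results}

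We first remove the Hilbert space from Theorem \ref{thm:source}.

\begin{theorem}\label{thm:nuclear}
Let $\F$ carry $X$ at level $p$. For all $t_1,\dots,t_n\in T$, the matrix $K:=(k_X(t_i,t_j))_{i,j}$ satisfies
\begin{equation}\label{eq:gram}
\tr K^{1/2}\le\frac{\sqrt{2\pi}}p\,n\,\eRad(\F;t_1,\dots,t_n).
\end{equation}
Moreover, let $(T,\mathcal B,\nu)$ be a probability space such that all functions in $H_X$ are measurable. If $R:=\liminf_n\sqrt n\,\Rad_n(\F,\nu)$ is finite, then $I_{X,\nu}$ is well-defined and has nuclear norm at most $\sqrt{2\pi}R/p$.
\end{theorem}

To recover Theorem \ref{thm:source}, note that under its assumptions some ball $cB_H$ carries $X$. Then $H_X$ vanishes on $\{b=0\}$, so we may assume $b>0$ and, after scaling $\nu$, that $b^2\nu$ is a probability measure. By \eqref{eq:ball}, Theorem \ref{thm:nuclear} applies to the process $X/b$, the class $cB_H/b$, and the measure $b^2\nu$. Finally, $I_{X,\nu}$ factors through $I_{X/b,\,b^2\nu}$. The same division by $b$ adds envelope functions to Theorem \ref{thm:main} below.

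The next theorem is a converse. Its conditions ask for no uniformity in $\nu$, and they only have to hold on a part of each $\nu$.

\begin{theorem}\label{thm:witness}
Let $T$ be a Polish space, and assume that $H_X$ is separable and consists of Borel functions. Then the following statements are equivalent:
\begin{enumerate}
\item Some RKHS on $T$ contains almost all paths of a version of $X$.
\item For every Borel probability measure $\nu$ there are a probability measure $\nu'\ll\nu$ and a set $\F$ carrying $X$ with $\liminf_n\sqrt n\,\Rad_n(\F,\nu')<\infty$.
\item For every Borel probability measure $\nu$ there is a probability measure $\nu'\ll\nu$ for which $I_{X,\nu'}$ is well-defined and nuclear.
\end{enumerate}
\end{theorem}

We now come to the main result, in which $T$, $X$, and $\F$ are arbitrary. We put
\[
L_n:=3+2\log_2n .
\]

\begin{theorem}\label{thm:main}
Let $\F$ carry $X$ at level $p$.
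\begin{enumerate}
\item If $R:=\liminf_n\sqrt n\,\Rad_n(\F)$ is finite, then $X$ has a version $\xi$ with paths in a normalized RKHS and with $\sigma(\xi)\le\sqrt{2\pi}R/p$.
\item For every $n\ge1$ there is a kernel approximant $(H,\xi)$ of $X$ with
\[
\max\Bigl\{e(\xi),\ \frac{\sigma(\xi)}{\sqrt n}\Bigr\}\le\frac{4L_n}p\,\Rad_n(\F).
\]
\end{enumerate}
\end{theorem}

To express this as a two-sided estimate, let $r_n(X)$ be the infimum of $\Rad_n(\F)$ over all sets $\F$ that carry $X$ at level $1/2$, and define $r_n^{\rm seq}(X)$ in the same way. Let $\Delta_n(X)$ be the infimum of $e(\xi)+\sigma(\xi)/\sqrt n$ over all kernel approximants.

\begin{corollary}\label{cor:two-sided}
For every centered Gaussian process and every $n\ge1$,
\[
r_n(X)\le r_n^{\rm seq}(X)\le4\Delta_n(X)\le64L_n\,r_n(X).
\]
For the second inequality it suffices to use classes of the form $aB_{\ell_\infty(T)}+bB_H$.
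\end{corollary}

Hence the best polynomial rate of any class carrying $X$ is the same as that of neighborhoods of RKHS balls, and it is the same for statistical and for online learning. Example \ref{ex:log} shows that $L_n$ cannot be replaced by a factor of smaller order than $(\log n/\log\log n)^{1/2}$. We do not determine the optimal factor, and we leave open whether a constant suffices for approximants that depend nonlinearly on $X$.

\section{Results for Processes of Sobolev Type}\label{sec:sobolev}

For $T\subset\R^d$ and $s>d/2$, let $H^s(T)$ be the space of restrictions to $T$ of the functions in the Sobolev space $H^s(\R^d)$, with the quotient norm. In the setting of the next theorem, \cite[Theorem 4.1]{Ste} shows that some RKHS contains the paths if and only if $s>d$. We extend the negative part to all sets of functions and find the size of the failure.

\begin{theorem}\label{thm:sobolev}
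Let $T\subset\R^d$ be bounded with non-empty interior, and let $H_X=H^s(T)$ with equivalent norms for some $s>d/2$. Define
\[
\rho_n:=\begin{cases}n^{1/2-s/d}&\text{if }s<d,\\ n^{-1/2}\ln(2n)&\text{if }s=d,\\ n^{-1/2}&\text{if }s>d.\end{cases}
\]
There is a $c>0$ such that every $\F$ carrying $X$ at level $p$ satisfies $\Rad_n(\F)\ge cp\rho_n$ for all $n$. Conversely, there is one set $\F$ carrying $X$ at level $1/2$ with $\Rad_n(\F)=O(\rho_n)$. In particular, $r_n(X)\sim\rho_n$.
\end{theorem}

\section{Some Examples}\label{sec:examples}

The first example shows that adding nonlinear layers to a kernel model captures no further Gaussian processes.

\begin{example}\label{ex:net}
Call $\F$ a network class if it arises from unit balls of normalized RKHSs by finitely many sums, scalar multiples, absolutely convex hulls, pointwise closures, and passages from $\F$ to $\{\varphi\circ f:f\in\F\}$ with a Lipschitz function $\varphi:\R\to\R$. If a countable union of network classes contains the paths of a version of $X$ with positive outer probability, then $X$ has a version with paths in a normalized RKHS.
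\end{example}

On bounded subsets of $\R^d$, this covers all pointwise limits of ReLU networks of bounded depth and arbitrary width whose weights and bias at each neuron are bounded in $\ell_1$. Next we quantify the negative examples of \cite{Ste}.

\begin{example}\label{ex:wiener}
The Wiener process and the stationary Ornstein--Uhlenbeck process on $[0,1]$ satisfy $r_n(X)\sim n^{-1/2}\ln(2n)$. The Mat\'ern process of order $\alpha<d/2$ on $[0,1]^d$ satisfies $r_n(X)\sim n^{-\alpha/d}$.
\end{example}

In these cases the eigenvalue bound \eqref{eq:gram} has the right order. In general it does not, so that $\Delta_n(X)$ cannot be replaced by it in Corollary \ref{cor:two-sided}.

\begin{example}\label{ex:eigen}
Let $1\ge a_1\ge a_2\ge\dots>0$, let $T$ be the disjoint union of the cubes $T_j:=\{-1,1\}^{2^j}$, $j\geq 1$, and let $G_j$ be independent standard Gaussian vectors in $\R^{2^j}$. Put $X_t:=a_j2^{-j}\ip t{G_j}$ for $t\in T_j$. Then the $i$-th singular number of $I_{X,\nu}$ is $O(1/i)$, uniformly over all probability measures $\nu$, whereas $r_n(X)\ge a_n/6$.
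\end{example}

The last two examples show that a logarithmic factor and the Gaussian assumption are both needed.

\begin{example}\label{ex:log}
Let $X$ consist of $M\ge3$ independent standard Gaussian variables and let $n:=\lfloor M/\ln M\rfloor$. Then $\Delta_n(X)\ge c\sqrt{\ln M}$ and $r_n(X)\le C\sqrt{\ln\ln M}$ with universal constants $c,C>0$.
\end{example}

\begin{example}\label{ex:walsh}
Let $T=\{-1,1\}^m$ and $n=2^m$, and let $Y$ be a uniformly chosen element of the set $\F$ of Walsh functions on $T$. Then $\Rad_n(\F)\le\sqrt{2\ln(2n)/n}$, but every random element $\xi$ of a normalized RKHS satisfies $\E\|Y-\xi\|_\infty+\sigma(\xi)/\sqrt n\ge1$.
\end{example}

\section{Proofs}\label{sec:proofs}

In this section $G$ denotes a standard Gaussian vector in $\R^d$ and $\gamma$ its law.

\subsection{Proof of Theorem \ref{thm:nuclear}}

For a square integrable random vector $V$ in $\R^d$ we consider the functional
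\[
W(V):=\sup\E\ip GV ,
\]
which goes back to Fernique \cite{Fer}. The supremum is taken over all couplings of $\gamma$ and the law of $V$. If $V'=\E(V\mid\mathcal H)$ for some $\sigma$-algebra $\mathcal H$, then
\begin{equation}\label{eq:jensen}
W(V')\le W(V).
\end{equation}
Indeed, a coupling of $G$ and $V'$ can be realized so that $G$ and $V$ are conditionally independent given $V'$, and then $\E\ip GV=\E\ip G{V'}$.

\begin{lemma}\label{lem:transfer}
Let $\F$ carry $X$ at level $p$, let $S\subset T$ be finite, and let $x_t\in\R^d$ satisfy $\ip{x_s}{x_t}=k_X(s,t)$ for $s,t\in S$. Let $(\tau_1,\dots,\tau_n)$ be a random element of $S^n$ that is independent of $(\e_1,\dots,\e_n)$ and satisfies $\eRad(\F;\tau_1,\dots,\tau_n)\le r$ almost surely. Then
\[
W\Bigl(\sum_{i=1}^n\e_ix_{\tau_i}\Bigr)\le\frac{2nr}p .
\]
\end{lemma}

\begin{proof}
We may assume $r<\infty$ and, by letting $p$ increase to $1$ at the end, also $p<1$. For $a\in\R^S$ put $h(a):=\sup_{f\in\F}|\sum_ta_tf(t)|$. The set
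\[
D:=\Bigl\{y\in\R^d:\ \Bigl|\sum_{t\in S}a_t\ip y{x_t}\Bigr|\le h(a)\text{ for all }a\in\R^S\Bigr\}
\]
is closed, convex, and symmetric, and $\gamma(D)\ge p$ by Definition \ref{def:carry}. Its gauge $\|\cdot\|_D$ is therefore a seminorm. Let $g$ be standard normal and choose $\beta$ with $\P(|g|\le\beta)=p$, so that $\beta\ge p$. The S-inequality \cite{LO99} gives $\gamma(uD)\ge\P(|g|\le u\beta)$ for all $u\ge1$. Hence
\[
\E\|G\|_D^2\le1+\beta^{-2}\le2p^{-2}.
\]
Put $\eta:=\sup_{f\in\F}|\sum_i\e_if(\tau_i)|$. The $L_2$-norm of a seminorm of a Rademacher sum is at most $\sqrt2$ times its $L_1$-norm \cite{LO94}. Conditioning on the $\tau_i$ thus gives $\E\eta^2\le2n^2r^2$. In every coupling we have $\ip G{\sum_i\e_ix_{\tau_i}}\le\|G\|_D\,\eta$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuclear}]
Let $d=n$ and let $x_{t_i}$ be the $i$-th column of $K^{1/2}$. Equal points have equal columns. With $\e_i$ chosen as the sign of the $i$-th coordinate of $G$, we get
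\[
\E\Bigl\langle G,\sum_i\e_ix_{t_i}\Bigr\rangle=\sqrt{2/\pi}\,\tr K^{1/2}.
\]
Lemma \ref{lem:transfer} with $\tau_i=t_i$ yields \eqref{eq:gram}.

Let $e_1,\dots,e_m$ be orthonormal in $H_X$ and put $e(t):=(e_j(t))_{j\le m}\in\R^m$. Bessel's inequality shows $(\ip{e(t_i)}{e(t_j)})_{i,j}\le K$. The matrix on the left has the same non-zero eigenvalues as $\sum_ie(t_i)e(t_i)^\top$. Therefore
\[
\tr\Bigl(\frac1n\sum_{i=1}^ne(t_i)e(t_i)^\top\Bigr)^{1/2}\le\frac{\sqrt{2\pi}}p\sqrt n\,\eRad(\F;t_1,\dots,t_n),
\]
and the left-hand side is measurable. We draw the $t_i$ independently from $\nu$ and apply the strong law of large numbers and Fatou's lemma. For $m=1$ this gives $\|e_1\|_{L_2(\nu)}\le\sqrt{2\pi}R/p$, so $I_{X,\nu}$ is well-defined and bounded. For general $m$ it shows that the restriction of $I_{X,\nu}$ to any finite-dimensional subspace has nuclear norm at most $\sqrt{2\pi}R/p$. In particular $I_{X,\nu}$ is Hilbert--Schmidt. Taking the spans of its leading singular vectors gives the assertion.
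\end{proof}

\subsection{Proof of Theorem \ref{thm:witness}}

Let $\mathcal N_c$ be the set of positive operators $A$ on $\G_X$ with $\tr A\le c$. It is convex and compact in the weak operator topology, and metrizable if $\G_X$ is separable. We write
\[
\Ell_A:=A^{1/2}B_{\G_X}=\{w\in\G_X:\ip wz^2\le\ip{Az}z\text{ for all }z\in\G_X\},
\]
and note that $\ran A^{1/2}=\bigcup_{m\ge1}\Ell_{mA}$.

\begin{lemma}\label{lem:rkhs}
Let $A\in\mathcal N_c$ and $w_t\in\ran A^{1/2}$ for all $t\in T$. Then there are a separable RKHS $H$ on $T$ and a random element $\xi$ of $H$ with $\E\|\xi\|_H^2\le c$ and $\xi(t)=w_t$ almost surely for each $t$. If all $w_t$ lie in $\Ell_A$, then $H$ is normalized.
\end{lemma}

\begin{proof}
Let $\alpha_i>0$ be the non-zero eigenvalues of $A$, with orthonormal eigenvectors $g_i\in\G_X$. Then $w_t=\sum_i\sqrt{\alpha_i}\,v_i(t)g_i$, where $\sum_iv_i(t)^2$ is finite, and at most $1$ if $w_t\in\Ell_A$. The map $a\mapsto\sum_ia_iv_i$ is a contraction from $\ell_2$ onto the RKHS $H$ of the kernel $\sum_iv_i(s)v_i(t)$. Let $\xi$ be the image of the random sequence $(\sqrt{\alpha_i}g_i)_i$, whose expected squared $\ell_2$-norm is $\tr A$.
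\end{proof}

The proof of the theorem uses Baire category in a space of measures. Arguments of this kind are familiar from the theory of sets of uniqueness, see \cite{KL}.

\begin{proof}[Proof of Theorem \ref{thm:witness}]
\emph{i) $\Rightarrow$ ii).} By \cite[Theorem 6.5]{Ste}, the RKHS $H$ and the version can be chosen such that $H$ is separable and contains $H_X$ as a dense subspace. Then $H$ consists of Borel functions, and $t\mapsto k(t,t)$ is Borel. Let $\nu'$ be $\nu$ conditioned on a set $\{t:k(t,t)\le M\}$ of positive measure. Some ball of $H$ carries $X$, and its complexity under $\nu'$ is $O(n^{-1/2})$ by \eqref{eq:ball}.

\emph{ii) $\Rightarrow$ iii).} This is Theorem \ref{thm:nuclear}.

\emph{iii) $\Rightarrow$ i).} The map $t\mapsto X_t$ into the separable space $\G_X$ is weakly Borel and hence Borel. After passing to a finer Polish topology with the same Borel sets, it is continuous \cite[Theorem 13.11]{Kec}. Call $S\subset T$ \emph{small} if $\{X_t:t\in S\}\subset\ran A^{1/2}$ for some positive $A$ of finite trace. A countable union of small sets with operators $A_i$ is small, as $\sum_i2^{-i}A_i/(1+\tr A_i)$ shows. By Lemma \ref{lem:rkhs} it suffices to prove that $T$ is small. Assume that it is not.

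The union of all small open sets is small by the Lindel\"of property. Its complement $F$ is closed and non-empty, and no non-empty relatively open subset of $F$ is small. Let $\mathcal P$ be the Polish space of probability measures on $F$. For $m\ge1$ and $\nu\in\mathcal P$ define
\[
F_A:=\{t\in F:X_t\in\Ell_A\},\qquad c_m(\nu):=\sup_{A\in\mathcal N_m}\nu(F_A),\qquad \mathcal U_m:=\{\nu\in\mathcal P:c_m(\nu)<1/m\}.
\]
The set $\{(A,t)\in\mathcal N_m\times F:t\in F_A\}$ is closed. If $\nu_i\to\nu$ and $A_i\to A$, the portmanteau theorem for $\delta_{A_i}\otimes\nu_i$ thus gives $\limsup_i\nu_i(F_{A_i})\le\nu(F_A)$. Since $\mathcal N_m$ is compact, $c_m$ is upper semicontinuous. It is also convex, so $\mathcal U_m$ is open and convex.

We claim that every non-empty relatively open $O\subset F$ supports a measure in $\mathcal U_m$. Otherwise, fix a finite $S\subset O$. There are only finitely many sets $F_A\cap S$ with $A\in\mathcal N_m$, and every probability measure on $S$ gives mass at least $1/m$ to one of them. The minimax theorem provides finitely many $A_i\in\mathcal N_m$ and convex weights $\theta_i$ with
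\[
\sum_i\theta_i\mathbf 1_{F_{A_i}}(t)\ge1/m,\qquad t\in S .
\]
The operator $A:=m\sum_i\theta_iA_i\in\mathcal N_{m^2}$ then satisfies $\ip{X_t}z^2\le\ip{Az}z$ for all $t\in S$ and $z\in\G_X$. By compactness of $\mathcal N_{m^2}$, one $A$ works for all $t\in O$. So $O$ is small, a contradiction.

By the claim, the closure of the convex set $\mathcal U_m$ contains all Dirac measures, and hence equals $\mathcal P$. Baire's theorem gives a $\nu\in\bigcap_m\mathcal U_m$. It satisfies
\begin{equation}\label{eq:null}
\nu(\{t:X_t\in\ran A^{1/2}\})=0\qquad\text{for every positive $A$ of finite trace.}
\end{equation}
Take $\nu'\ll\nu$ as in \emph{iii)}, and view $I_{X,\nu'}$ as an operator on $\G_X$. Let $s_i>0$ be its non-zero singular numbers and $g_i\in\G_X$ the corresponding singular vectors. Its null space is separable, so $X_t$ is orthogonal to it for $\nu'$-almost all $t$. Moreover,
\[
\int\sum_is_i^{-1}\ip{X_t}{g_i}^2\,d\nu'(t)=\sum_is_i<\infty .
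\]
Hence $X_t\in\ran A^{1/2}$ for $\nu'$-almost all $t$, where $A:=\sum_is_i\ip\cdot{g_i}g_i$. This contradicts \eqref{eq:null}.
\end{proof}

\subsection{Gaussian Correlations of Independent Sums}

This subsection proves the estimate behind Theorem \ref{thm:main}. Suppose that an observation explains at most a fraction $1/n$ of the variance of $G$ in every direction. The estimate says that $n$ independent observations can then be correlated with one Gaussian vector, at the price of the factor $L_n$.

\begin{proposition}\label{prop:key}
Let $J$ be a random variable with values in a finite set $\mathcal J$ such that the functions $p_j(y):=\P(J=j\mid G=y)$ are bounded below by a positive constant. Assume that $Z:=\E(G\mid J)$ satisfies $\E ZZ^\top\le n^{-1}I$. Let $u:\mathcal J\to\R^d$ satisfy $\E u(J)=0$, and put $S_m:=\sum_{i\le m}u(J_i)$ with independent copies $J_i$ of $J$. Then
\[
\E\ip G{u(J)}\le L_n\,\frac{W(S_n)}n .
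\]
\end{proposition}

We need three lemmas. The construction of the maps in the first one is that of \cite[Proposition 3.3 and the proof of Theorem 1.1]{HST}, which we repeat for completeness. We add the bound \eqref{eq:defect}. A prime denotes the Jacobian matrix.

\begin{lemma}\label{lem:maps}
In the situation of Proposition \ref{prop:key}, let $G_0$ be standard Gaussian and independent of $J$. There are $1$-Lipschitz maps $\Psi_j:\R^d\to\R^d$, whose Jacobians are symmetric with $0\le\Psi_j'\le I$ almost everywhere, such that $\Psi_J(G_0)$ is standard Gaussian, $\E(\Psi_J(G_0)\mid J)=Z$, and
\begin{equation}\label{eq:defect}
\E\bigl(I-\Psi_J'(G_0)\bigr)\le\E ZZ^\top .
\end{equation}
\end{lemma}

\begin{proof}
For a family $\ell=(\ell_j)_{j\in\mathcal J}$ of affine functions on $\R^d$ put
\[
\Theta(\ell):=\E\Bigl(\ln\sum_je^{\ell_j(G)}-\sum_jp_j(G)\ell_j(G)\Bigr).
\]
If $p_j\ge c>0$ for all $j$, then $\Theta(\ell)\ge c\,\E(\max_j\ell_j(G)-\min_j\ell_j(G))$. The right-hand side is a norm on the finite-dimensional space of families with $\sum_j\ell_j=0$. Adding the same affine function to all $\ell_j$ does not change $\Theta$. Hence $\Theta$ has a global minimizer $\ell$. Its first-order conditions say that $\tilde p_j:=e^{\ell_j}/\sum_ie^{\ell_i}$ satisfies
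\[
\E\tilde p_j(G)=\E p_j(G)=:\pi_j\qquad\text{and}\qquad\E\bigl(\tilde p_j(G)G\bigr)=\E\bigl(p_j(G)G\bigr).
\]
Each $\tilde p_j$ is log-concave. Caffarelli's theorem \cite[Theorem 11]{Caf} states that a probability measure with a log-concave density with respect to $\gamma$ is the image of $\gamma$ under the $1$-Lipschitz gradient of a convex function. Let $\Psi_j$ be this map for $\pi_j^{-1}\tilde p_j\gamma$. Since $\sum_j\tilde p_j=1$, all assertions except \eqref{eq:defect} follow.

For $v\in\R^d$, the law of total variance and the Gaussian Poincar\'e inequality give
\[
|v|^2-\E\ip Zv^2=\sum_j\pi_j\Var\ip{\Psi_j(G_0)}v\le\E|\Psi_J'(G_0)v|^2\le\E\ip{\Psi_J'(G_0)v}v .
\]
This is \eqref{eq:defect}.
\end{proof}

The second lemma is a form of the quantum union bound, see Gao \cite{Gao} for the case of projections.

\begin{lemma}\label{lem:union}
For symmetric matrices $0\le C_i\le I$ and $v\in\R^d$ we have
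\[
|v-C_1\cdots C_mv|^2\le\sum_{i=1}^m\ip{(I-C_i)v}v .
\]
\end{lemma}

\begin{proof}
With $w:=v-C_2\cdots C_mv$, the vector on the left is $(I-C_1)v+C_1w$. In an eigenbasis of $C_1$, convexity of the square bounds its squared norm by $\ip{(I-C_1)v}v+\ip{C_1w}w$. Since $\ip{C_1w}w\le|w|^2$, the assertion follows by induction.
\end{proof}

The third lemma treats correlations that pass through a Lipschitz map, and it loses no logarithm. Eldan and Mikulincer \cite{EM} also study independent sums through their Brownian martingales, and the matrix construction below plays the role of a noncommutative Rosenthal inequality, cf.~\cite{JX}.

\begin{lemma}\label{lem:lip}
Let $l\ge1$ and let $\Phi:\R^d\to\R^d$ be $1$-Lipschitz with $\E\,\Phi'(G)\Phi'(G)^\top\le(2l)^{-1}I$. Let $V$ be a centered, square integrable random vector that is coupled with $G$ in any way, and let $V_1,\dots,V_l$ be independent copies of $V$. Then
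\[
l\,\E\ip{\Phi(G)}V\le2W(V_1+\dots+V_l).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:jensen} we may replace $V$ by $v(G):=\E(V\mid G)$. Let $B^0,\dots,B^l$ be independent standard Brownian motions in $\R^d$. For $1\le i\le l$, martingale representation and the Clark--Ocone formula give
\[
v(B^i_1)=\int_0^1F_i\,dB^i,\qquad\Phi(B_1^i)=\E\Phi(G)+\int_0^1\Gamma_i\,dB^i .
\]
Here $F_i$ and $\Gamma_i$ are matrix-valued processes adapted to $B^i$, and $\Gamma_i(s)=\E(\Phi'(B_1^i)\mid B^i_s)$. Jensen's inequality shows $\|\Gamma_i\|\le1$ and $\E\Gamma_i\Gamma_i^\top\le(2l)^{-1}I$ at every time $s$.

At each time, starting from $P_0:=I$, we define recursively
\[
\tilde\Gamma_i:=\tfrac12(\E P_{i-1})^{-1}\Gamma_i,\qquad Q_i:=(I-\tilde\Gamma_i\tilde\Gamma_i^\top)^{1/2},\qquad P_i:=P_{i-1}Q_i,\qquad U_i:=P_{i-1}\tilde\Gamma_i .
\]
To see that this is possible, assume $\|(\E P_{j})^{-1}\|\le2$ for all $j<i$. For $j\le i$ we then have $\|\tilde\Gamma_j\|\le1$ and
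\[
\E Q_j\ge\E Q_j^2\ge\bigl(1-(2l)^{-1}\bigr)I .
\]
Since $Q_j$ depends only on $B^j$, we have $\E P_i=\E Q_1\cdots\E Q_i$. Thus $\|(\E P_i)^{-1}\|\le(1-(2l)^{-1})^{-l}\le2$, which completes the induction.

The identities $U_iU_i^\top=P_{i-1}P_{i-1}^\top-P_iP_i^\top$ sum to $\sum_iU_iU_i^\top+P_lP_l^\top=I$. By L\'evy's characterization,
\[
\tilde G:=\sum_{i=1}^l\int_0^1U_i\,dB^i+\int_0^1P_l\,dB^0
\]
is standard Gaussian. As $P_{i-1}$ is independent of $B^i$, the It\^o isometry gives
\[
\E\ip{\tilde G}{v(B_1^i)}=\int_0^1\E\tr(P_{i-1}\tilde\Gamma_iF_i^\top)\,ds=\frac12\int_0^1\E\tr(\Gamma_iF_i^\top)\,ds=\frac12\E\ip{\Phi(G)}{v(G)} .
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $N$ be the power of two with $n\le N<2n$. Take the maps of Lemma \ref{lem:maps} and a standard Gaussian $G_0$ that is independent of $(J_i)_{i\ge1}$. Define
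\[
G_i:=\Psi_{J_i}(G_{i-1}),\qquad\phi(m):=\E\ip{G_m}{S_m},\qquad\Phi_m(y):=y-\E\,\Psi_{J_m}\circ\dots\circ\Psi_{J_1}(y).
\]
Every $G_i$ is standard Gaussian and independent of $(J_{i+1},J_{i+2},\dots)$. Moreover,
\begin{equation}\label{eq:ends}
\phi(1)=\E\ip Z{u(J)}=\E\ip G{u(J)}\qquad\text{and}\qquad\phi(N)\le W(S_N).
\end{equation}
The pair $(G_{2m},S_{2m}-S_m)$ has the same law as $(G_m,S_m)$. In addition, $\E(G_{2m}\mid G_0,J_1,\dots,J_m)=G_m-\Phi_m(G_m)$. Together these facts give
\begin{equation}\label{eq:double}
\phi(2m)=2\phi(m)-\E\ip{\Phi_m(G_m)}{S_m}.
\end{equation}

We bound the last term with Lemma \ref{lem:lip}. The map $\Phi_m$ is $2$-Lipschitz. Since $G_{i-1}$ is Gaussian and $\mathcal J$ is finite, $C_i:=\Psi'_{J_i}(G_{i-1})$ exists almost surely and satisfies $0\le C_i\le I$. The expectation defining $\Phi_m$ is a finite sum, so the chain rule gives
\[
\Phi_m'(G_0)^\top=\E(I-C_1\cdots C_m\mid G_0).
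\]
For $v\in\R^d$, Jensen's inequality, Lemma \ref{lem:union}, and \eqref{eq:defect} now show
\[
\E|\Phi_m'(G_0)^\top v|^2\le\sum_{i=1}^m\E\ip{(I-C_i)v}v\le\frac mn|v|^2\le\frac{2m}N|v|^2 .
\]
If $m$ divides $N$, then Lemma \ref{lem:lip} applies with $\Phi=\Phi_m/2$, $V=S_m$, and $l=N/m$. It yields
\[
\E\ip{\Phi_m(G_m)}{S_m}\le\frac{4m}N\,W(S_N).
\]
By \eqref{eq:double} we conclude that
\[
\frac{\phi(m)}m-\frac{\phi(2m)}{2m}\le\frac{2W(S_N)}N .
\]
Summing over the powers of two $m<N$ and using \eqref{eq:ends}, we obtain
\[
\E\ip G{u(J)}\le(1+2\log_2N)\frac{W(S_N)}N .
\]
Finally, $1+2\log_2N\le L_n$, and $W(S_N)/N\le W(S_n)/n$ by \eqref{eq:jensen} because $S_N/N=\E(S_n/n\mid S_N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and its Corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For \emph{i)} put $a:=0$ and $b:=\sqrt{2\pi}R/p$. For \emph{ii)} put $a:=4L_n\Rad_n(\F)/p$ and $b:=\sqrt n\,a$, where we may assume $a<\infty$. By Lemma \ref{lem:rkhs} it suffices to find $A\in\mathcal N_{b^2}$ and $w_t\in\Ell_A$, $t\in T$, such that
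\begin{equation}\label{eq:goal}
\E\max_{t\in S}|X_t-w_t|\le a
\end{equation}
for all finite $S\subset T$.

The set of pairs $(A,(w_t)_{t\in T})$ with $A\in\mathcal N_{b^2}$ and $w_t\in\Ell_A$ is compact in the product of the weak operator topology and the weak topologies. For fixed $S$, the left-hand side of \eqref{eq:goal} is convex and norm-continuous, so \eqref{eq:goal} defines a closed subset. These subsets decrease as $S$ grows. It is therefore enough to satisfy \eqref{eq:goal} for one arbitrary finite $S$, taking $w_t=0$ outside $S$.

We identify the span of $(X_t)_{t\in S}$ isometrically with $\R^d$, so that $X_t=\ip G{x_t}$, and write $x:=(x_t)_{t\in S}$. In $(\R^d)^S$ consider the compact, convex, symmetric sets
\begin{align*}
D_0&:=\bigl\{(y_t):\ \E\max_t|\ip G{y_t}|\le1\bigr\},\\
D_1&:=\bigl\{(w_t):\ \text{there is an $A\ge0$ with $\tr A\le1$ and $w_tw_t^\top\le A$ for all $t$}\bigr\}.
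\end{align*}
We have to show $x\in aD_0+bD_1$. In terms of the support functions $h_0$ and $h_1$ of these sets, this means
\begin{equation}\label{eq:dual}
\sum_t\ip{x_t}{z_t}\le ah_0(z)+bh_1(z),\qquad z\in(\R^d)^S .
\end{equation}
Below, $\lambda$ ranges over the strictly positive probability vectors on $S$, and $A$ over the positive matrices of trace at most $1$. The Cauchy--Schwarz inequality and the minimax theorem give
\begin{equation}\label{eq:h1}
h_1(z)^2=\max_A\Bigl(\sum_t\ip{Az_t}{z_t}^{1/2}\Bigr)^2=\max_A\inf_\lambda\sum_t\frac{\ip{Az_t}{z_t}}{\lambda_t}=\inf_\lambda\Bigl\|\sum_t\frac{z_tz_t^\top}{\lambda_t}\Bigr\| .
\end{equation}

\emph{i).} Trace duality for the matrices with columns $\sqrt{\lambda_t}\,x_t$ and $z_t/\sqrt{\lambda_t}$ shows
\[
\sum_t\ip{x_t}{z_t}\le\tr\Bigl(\sum_t\lambda_tx_tx_t^\top\Bigr)^{1/2}\,\Bigl\|\sum_t\frac{z_tz_t^\top}{\lambda_t}\Bigr\|^{1/2}.
\]
The first factor is the nuclear norm of $I_{X,\lambda}$, which is at most $b$ by Theorem \ref{thm:nuclear}. So \eqref{eq:dual} follows from \eqref{eq:h1}.

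\emph{ii).} By homogeneity we may assume $h_0(z)+\sqrt n\,h_1(z)=1$, so that the right-hand side of \eqref{eq:dual} equals $a$. By \eqref{eq:h1} there is a $\lambda$ with
\[
\sum_t\frac{z_tz_t^\top}{\lambda_t}\le\frac2n\,I .
\]
The norm with unit ball $D_0$ is that of a subspace of $L_1(\gamma;\ell_\infty(S))$, and $h_0(z)\le1$. The Hahn--Banach theorem thus gives measurable functions $f_t:\R^d\to\R$ with
\[
\sum_t|f_t|\le1\qquad\text{and}\qquad z_t=\E\bigl(f_t(G)G\bigr).
\]
Both properties persist when each $f_t$ is replaced by its odd part, so we assume that the $f_t$ are odd. For $t\in S$ and $\theta\in\{-1,1\}$ put
\[
m_t:=\frac{|f_t|}2+\lambda_t\Bigl(1-\frac12\sum_s|f_s|\Bigr),\qquad p_{(t,\theta)}:=\frac{m_t}2+\frac{\theta f_t}4 .
\]
The functions $p_{(t,\theta)}$ sum to $1$ and satisfy $p_{(t,\theta)}\ge\lambda_t/4$. Let $J=(\tau,\e)$ have these conditional probabilities given $G$, and write $\bar m_t:=\E m_t(G)\ge\lambda_t/2$. Since $m_t$ is even and $f_t$ is odd,
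\[
\P\bigl(J=(t,\theta)\bigr)=\frac{\bar m_t}2\qquad\text{and}\qquad Z:=\E(G\mid J)=\frac{\e z_\tau}{2\bar m_\tau}.
\]
In particular, $\e$ is a uniform sign that is independent of $\tau$, and
\[
\E ZZ^\top=\sum_t\frac{z_tz_t^\top}{4\bar m_t}\le\frac1n\,I .
\]
Proposition \ref{prop:key} with $u(t,\theta):=\theta x_t$, followed by Lemma \ref{lem:transfer}, now gives
\[
\frac12\sum_t\ip{x_t}{z_t}=\E\ip G{\e x_\tau}\le\frac{L_n}n\,W\Bigl(\sum_{i=1}^n\e_ix_{\tau_i}\Bigr)\le\frac{2L_n}p\,\Rad_n(\F)=\frac a2 .
\]
This proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two-sided}]
The first inequality is immediate, and the third is part \emph{ii)} of Theorem \ref{thm:main} with $p=1/2$. For the second, let $(H,\xi)$ be a kernel approximant with finite error and size. For finite $S$, the events $\max_{t\in S}|X_t-\xi(t)|>4e(\xi)$ and $\|\xi\|_H>2\sigma(\xi)$ have probability at most $1/4$ each. Hence $4e(\xi)B_{\ell_\infty(T)}+2\sigma(\xi)B_H$ carries $X$ at level $1/2$, and \eqref{eq:ball} applies.
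\end{proof}

\subsection{Proof of Theorem \ref{thm:sobolev}}

In this proof the constants $c,C>0$ do not depend on $n$, $j$, $p$, or $\F$. We note that
\begin{equation}\label{eq:rho}
\rho_n\sim n^{-1/2}\sum_{j\ge0:\,2^{jd}\le n}2^{j(d-s)} .
\end{equation}

\begin{proof}[Proof of the lower bound]
After an affine change of variables we have $[0,1]^d\subset T$. By monotonicity it suffices to consider $n=2^{md}$. Let $\nu$ be the uniform distribution on the grid $2^{-m}\{0,\dots,2^m-1\}^d$. Fix a smooth $\varphi$ with support in $(-1/4,3/4)^d$ that equals $1$ on $[0,1/2]^d$. For $0\le j\le m$ consider the $2^{jd}$-dimensional space of functions
\[
h=\sum_{l\in\{0,\dots,2^j-1\}^d}a_l\,\varphi(2^j\cdot-l).
\]
The summands have disjoint supports. This gives $\|h\|_{H^s(\R^d)}\le C2^{js-jd/2}|a|$, first for integer $s\geq 0$ and then for all $s\geq 0$ by interpolation. Each bump equals $1$ on at least $2^{(m-j-1)d}$ grid points, so that $\|h\|_{L_2(\nu)}\ge c2^{-jd/2}|a|$. Hence the $2^{jd}$-th singular number of $I_{X,\nu}$ is at least $c2^{-js}$. The nuclear norm of $I_{X,\nu}$ is therefore at least $c\sum_{j\le m}2^{j(d-s)}$. It equals $n^{-1/2}\tr K^{1/2}$ for the covariance matrix $K$ of the grid, and so \eqref{eq:gram} and \eqref{eq:rho} give $\Rad_n(\F)\ge cp\rho_n$.
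\end{proof}

\begin{proof}[Proof of the upper bound]
Put $\alpha:=s-d/2$. We use the description of $H^s(\R^d)$ by sufficiently smooth, compactly supported wavelets \cite{Mey} and keep those whose support meets $T$. This gives, at each level $j\ge0$, at most $C2^{jd}$ functions $\psi_{j,l}$ with $\sum_l|\psi_{j,l}|\le C$ such that the process
\[
X':=\sum_{j\ge0}2^{-j\alpha}\sum_lg_{j,l}\psi_{j,l}
\]
with independent standard normal $g_{j,l}$ has RKHS $H^s(T)$, up to equivalent norms. Since $H_X$ embeds continuously into $H^s(T)$, we can multiply all $\psi_{j,l}$ by a constant so that $k_{X'}-k_X$ is positive semidefinite.

Fix $q>\max\{2,d/\alpha\}$ and let $\F$ consist of the functions $\sum_j2^{-j\alpha}\sum_la_{j,l}\psi_{j,l}$ with $\sum_l|a_{j,l}|^q\le M^q2^{jd}$ for all $j$. These series converge uniformly. For large $M$, Chebyshev's inequality shows that $(g_{j,l})_l$ violates the $j$-th constraint with probability at most $2^{-jd}/4$. Thus $\F$ carries $X'$ at level $1/2$. As $\F$ is convex and symmetric, Anderson's inequality shows that it carries $X$ at level $1/2$, too.

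Given $t_1,\dots,t_n$, let $v_j$ be the vector with entries $n^{-1}\sum_i\e_i\psi_{j,l}(t_i)$. Then $\|v_j\|_1\le C$ and $\E\|v_j\|_2^2\le C/n$. For both $r=2$ and $r=q$, H\"older's inequality gives
\[
\Bigl|\sum_la_{j,l}v_{j,l}\Bigr|\le C2^{jd/r}\|v_j\|_1^{1-2/r}\|v_j\|_2^{2/r}.
\]
Consequently,
\[
\Rad_n(\F)\le C\sum_{2^{jd}\le n}2^{-j\alpha}\Bigl(\frac{2^{jd}}n\Bigr)^{1/2}+C\sum_{2^{jd}>n}2^{-j\alpha}\Bigl(\frac{2^{jd}}n\Bigr)^{1/q}.
\]
The first sum is $O(\rho_n)$ by \eqref{eq:rho}. The second is $O(n^{-\alpha/d})$ because $\alpha>d/q$, and hence it is $O(\rho_n)$ as well.
\end{proof}

\subsection{Proofs for the Examples}

\begin{proof}[Proof of Example \ref{ex:net}]
The property $\Rad_n(\F)=O(n^{-1/2})$ holds for the initial balls by \eqref{eq:ball}. Each listed operation preserves it. For compositions this is the contraction principle \cite[Theorem 12]{BM} applied to $\varphi-\varphi(0)$, and for the other operations it is immediate. One of the countably many classes carries $X$, so part \emph{i)} of Theorem \ref{thm:main} applies.
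\end{proof}

\begin{proof}[Proof of Example \ref{ex:wiener}]
The RKHSs of the Ornstein--Uhlenbeck and Mat\'ern processes are $H^1([0,1])$ and $H^{\alpha+d/2}([0,1]^d)$, see the proofs of the corresponding examples in \cite{Ste}. So Theorem \ref{thm:sobolev} applies to them.

Let $X$ be the Wiener process. The proof of the upper bound used only that $H_X$ embeds into $H^1([0,1])$. For the lower bound, let $\F$ carry $X$ at level $1/2$ and let $g$ be an independent standard normal variable. Then $X+g$ has RKHS $H^1([0,1])$ and is carried by $\F+[-1,1]$ at level $1/4$. Hence $\Rad_n(\F)+n^{-1/2}\ge cn^{-1/2}\ln(2n)$. Moreover, \eqref{eq:gram} with all $t_i=1$ gives $\Rad_n(\F)\ge cn^{-1/2}$, which absorbs the extra term.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:eigen}]
The coordinates of $G_1,\dots,G_m$ span a subspace of $\G_X$ of dimension less than $2^{m+1}$. On its orthogonal complement, the squared Hilbert--Schmidt norm of $I_{X,\nu}$ is at most $\sup_{j>m}a_j^22^{-j}\le2^{-m-1}$. So the $2^{m+2}$-th singular number is at most $2^{-m-1}$.

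Now take signs $\e_j$ that are independent of $X$ and put $\tau_j:=\e_j\sign G_j\in T_j$, with the sign taken coordinatewise. Then $(\tau_j)$ is independent of $(\e_j)$, and $\E(\e_jX_{\tau_j})=\sqrt{2/\pi}\,a_j$. If $\F$ carries $X$ at level $1/2$, Lemma \ref{lem:transfer} gives $4n\Rad_n(\F)\ge\sqrt{2/\pi}\,na_n$.
\end{proof}

For the last two examples we use the following estimate. If $Y_1,\dots,Y_M$ are orthonormal random variables and $\xi$ is a random element of a normalized RKHS $H$ on $\{1,\dots,M\}$ with $\sigma(\xi)<\infty$, then
\begin{equation}\label{eq:corr}
\E\sum_tY_t\,\xi(t)=\E\Bigl\langle\xi,\sum_tY_tk(\cdot,t)\Bigr\rangle_H\le\sqrt M\,\sigma(\xi).
\end{equation}

\begin{proof}[Proof of Example \ref{ex:log}]
Let $(H,\xi)$ be a kernel approximant of finite size. Put $\vartheta:=M^{-1}\E\sum_tX_t\xi(t)$ and $\mu:=\E\max_t|X_t|$, and recall that $\mu\ge c\sqrt{\ln M}$. Let $\tau$ maximize $|X_t|$ and let $\e:=\sign X_\tau$. By symmetry, $\E(\e X_s\mathbf 1_{\{\tau=t\}})$ equals $\mu/M$ for $s=t$ and vanishes otherwise. Since $\xi(t)$ is linear in $X$, this gives $\E(\e\xi(\tau))=\mu\vartheta$. Hence $e(\xi)\ge\mu(1-\vartheta)$, while $\sigma(\xi)\ge\vartheta\sqrt M$ by \eqref{eq:corr}. It follows that $\Delta_n(X)\ge\min\{\mu,\sqrt{M/n}\}$.

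Next let $\beta^2:=2\ln(4M/n)$. Then $\E\sum_t(|X_t|-\beta)_+^2\le2Me^{-\beta^2/2}=n/2$. So $\beta B_{\ell_\infty(T)}+\sqrt n\,B_{\ell_2(T)}$ carries $X$ at level $1/2$, and \eqref{eq:ball} gives $r_n(X)\le\beta+1$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:walsh}]
The first bound is the maximal inequality for $n$ subgaussian variables. The variables $Y_t$ are orthonormal and satisfy $|Y_t|=1$. By \eqref{eq:corr} we thus obtain
\[
1=\frac1n\E\sum_tY_t\bigl(Y_t-\xi(t)\bigr)+\frac1n\E\sum_tY_t\,\xi(t)\le\E\|Y-\xi\|_\infty+\frac{\sigma(\xi)}{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
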